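\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dcalc}{\ensuremath{\mathtt{d}}}
\newcommand{\fun}{\Rightarrow}
\newcommand{\ff}{\mathbf{ff}}
\newcommand{\eqv}{=_{\lambda}}
\newcommand{\prdef}[4]{[#1\doteq #2,#3:#4]}
\newcommand{\injl}[2]{[#1,{:}\,#2]}
\newcommand{\injr}[2]{[{:}\,#1,#2]}
\newcommand{\cas}[2]{[#1\,?\,#2]}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\sem}[1]{[\![\,#1\,]\!]}
\newcommand{\mem}{\mathrel{\varepsilon}}
\newcommand{\sh}[1]{\mathsf{#1}}
\newcommand{\QN}{\mathsf{QN}}
\newcommand{\QNe}{\mathsf{QN}^{\mathrm{em}}}
\newcommand{\Sub}{\mathcal{H}}
\newcommand{\cast}{\mathrm{cast}}

\begin{document}

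\title[Conservativity and empty types in \dcalc]{First-order conservativity and empty types\\ in the lambda-typed system \dcalc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weber proved that in his lambda-typed system \dcalc\ the type $[x:\tau]x$ has no element under the empty context. We extend this consistency theorem in two ways.
First, under the context encoding a finite first-order theory (without built-in equality), a first-order sentence is inhabited exactly when it follows from the theory in Nelson's paraconsistent logic with falsum. This remains true after adding Weber's three casting schemes and his axioms for equality, natural numbers and sets, provided that their symbols do not occur in the theory or the sentence. Adding the excluded-middle half of his negation axioms gives exactly Nelson's logic with excluded middle.
Second, $[x:a]x$ is empty under every context in which the norm of $a$ occurs at most once in the norm of each declared type, and this condition on norms is optimal. For the empty context this answers a question of Weber. It also shows that no valid context inhabits all closed types.
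Both results come from one interpretation of \dcalc\ in sets with a group action, in the manner of L\"auchli.
\end{abstract}

\maketitle

\section{Introduction and Overview}\label{overview}

This paper is about what can be deduced in the type system \dcalc\ of Weber~\cite{Web20} once axioms are assumed. We start with some background. The system descends from the Automath calculi studied by Nederpelt~\cite{Ned73} and de Groote~\cite{dG93}. A single binder $[x:a]b$ serves as function and as dependent product, every typable expression may be used as a type, and there is a constant $\tau$ with $\tau:\tau$. To this kernel \dcalc\ adds an existential abstraction $[x!a]b$ with both projections, products, sums, and a negation which reduction pushes inwards.

Weber proves confluence and strong normalization, and concludes that \dcalc\ is consistent: under the empty context no expression has the type
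\[
\ff:=[x:\tau]x .
\]
Mathematics in \dcalc, however, is done under other contexts. They declare a theory, axioms for negation, and \emph{casting} axioms, which replace an arbitrary type by a logically equivalent element of $\tau$. At the end of~\cite[Section~4.4]{Web20} Weber notes that his theorem says nothing about such contexts. He also leaves open whether $[x:a]x$ is empty for every closed valid $a$. We know of no published result on either point.

Our first result replaces the emptiness of one type by an exact description of the inhabited first-order types. Let $T$ be a finite first-order theory without built-in equality, let $\Gamma_T$ be the context declaring its symbols and axioms, and let $\varphi^\dagger$ be the type expressing a sentence $\varphi$. Let $\QN$ be Nelson's paraconsistent predicate logic with falsum. We prove (Theorem~\ref{conserv})
\[
\varphi^\dagger\text{ is inhabited under }\Gamma_T,\Theta
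\qquad\text{if and only if}\qquad T\vdash_{\QN}\varphi .
\]
Here $\Theta$ may contain arbitrary instances of the casting schemes, as well as Weber's axioms for equality, natural numbers and sets, whose symbols are kept apart from those of $T$ and $\varphi$. On sentences without the operator $\neg$ the logic so obtained is intuitionistic logic. Weber has two schemes for negation. Allowing all instances of the one expressing excluded middle yields exactly $\QN$ with excluded middle (Theorem~\ref{conserv.em}). The other cannot be assumed for all expressions, but restricted to first-order formulas it then yields exactly classical logic (Corollary~\ref{classical}). For $\varphi=\bot$ these results say that the contexts in question are consistent whenever $T$ is consistent in the corresponding logic. Weber's theorem follows from the case $T=\emptyset$.

The difficulty is that a deduction of $\varphi^\dagger$ need not be first-order. The projections prove the axiom of choice, and case distinctions compute types from proofs. Casting makes $\tau$ impredicative and still allows witnesses to be extracted from a cast existential type. Since the casting axioms have no reduction rules, normalization does not remove these detours.

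Our second result concerns arbitrary contexts, including those under which $\ff$ is inhabited. Every valid expression has a \emph{norm}, which is a finite binary tree. We prove that $[x:a]x$ is empty under $\Gamma$ whenever the norm of $a$ occurs at most once in the norm of each type declared in $\Gamma$ (Theorem~\ref{empty}). Conversely, every norm with two occurrences is the norm of a type that implies $[x:a]x$. The case of the empty context answers Weber's question. It also follows that no valid context inhabits all closed types, and that casting cannot be finitely axiomatized.

Both results use one interpretation, defined by recursion on norms, on which a group $G$ acts. Expressions denote equivariant operations. A type is therefore empty as soon as its interpretation has no member fixed by $G$, provided that the declared variables have fixed values. For the first result the subgroups of $G=\mathbb Z$ play the part of the nodes of a Kripke model. This idea is due to L\"auchli~\cite{Lau70}; see also~\cite{HM92}. It suits casting because the subgroups which fix some member of a type form a subset of one set, however large the type is. For the second result we use $G=\mathbb Z/2$ to introduce empty types that no closed expression can denote.

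Section~\ref{definition} recalls \dcalc\ and $\QN$, and Section~\ref{examples} describes the axiomatizations we treat. The interpretation and the theorems are in Section~\ref{properties}. Section~\ref{related} discusses related work. We argue in set theory with the axiom of choice. Strong normalization is not used.

\section{Definition}\label{definition}

\subsection{Expressions, reduction and typing}

The definitions in this and the next subsection are those of~\cite{Web20}.

\begin{defi}[Expressions]
Expressions are generated by
\begin{align*}
a,b,c::={}&\tau\mid x\mid[x:a]b\mid(a\,b)\mid[x!a]b\mid\prdef{x}{a}{b}{c}\mid a.1\mid a.2\\
&\mid[a,b]\mid[a+b]\mid\injl{a}{b}\mid\injr{a}{b}\mid\cas{a}{b}\mid\neg a .
\end{align*}
The abstractions $[x:a]b$ and $[x!a]b$ bind $x$ in $b$. The \emph{protected definition} $\prdef{x}{a}{b}{c}$ binds $x$ in $c$. The second line lists product, sum, the two injections, case distinction and negation. Expressions are taken up to renaming of bound variables, and $a[b/x]$ denotes substitution.
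\end{defi}

We write $[a\fun b]$ for $[x:a]b$ when $x$ is not free in $b$, and $[a_1;\dots;a_k\fun b]$ for an iterated implication. Application associates to the left. For $\Delta=(y_1:b_1,\dots,y_k:b_k)$ we write $[\Delta]b$ or $[y_1:b_1;\dots;y_k:b_k]b$ for $[y_1:b_1]\dots[y_k:b_k]b$.

\begin{defi}[Reduction, typing, validity]
Reduction $\to$ is the closure of the axioms of Table~\ref{red} under all operators, and $\eqv$ is the equivalence it generates. A context $\Gamma$ is a finite list of declarations of distinct variables. Typing is defined by Table~\ref{typ}. An expression $a$ is \emph{valid} under $\Gamma$, written $\Gamma\vdash a$, if it has a type, and $\Gamma$ is valid if $\Gamma\vdash\tau$. A valid $b$ is \emph{inhabited} under $\Gamma$ if $\Gamma\vdash a:b$ for some $a$, and \emph{empty} otherwise.
\end{defi}

\begin{table}[htb]
\fbox{\begin{minipage}{0.95\textwidth}
\begin{gather*}
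([x:a]b\;c)\to b[c/x]\qquad([x!a]b\;c)\to b[c/x]\\
(\cas{a}{b}\,\injl{c}{d})\to(a\,c)\qquad(\cas{a}{b}\,\injr{c}{d})\to(b\,d)\\
e.1\to a\qquad e.2\to b\qquad\text{if $e$ is $\prdef{x}{a}{b}{c}$, $[a,b]$ or $[a+b]$}\\
\neg\neg a\to a\qquad\neg[a,b]\to[\neg a+\neg b]\qquad\neg[a+b]\to[\neg a,\neg b]\\
\neg[x:a]b\to[x!a]\neg b\qquad\neg[x!a]b\to[x:a]\neg b\\
\neg e\to e\qquad\text{if $e$ is $\tau$, a protected definition, an injection or a case distinction}
\end{gather*}
\end{minipage}}
\medskip
\caption{Reduction axioms}\label{red}
\end{table}

\begin{table}[htb]
\fbox{\begin{minipage}{0.95\textwidth}\small
\begin{gather*}
(\mathit{ax})\ \vdash\tau:\tau\qquad
(\mathit{start})\ \frac{\Gamma\vdash a}{\Gamma,x:a\vdash x:a}\qquad
(\mathit{weak})\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c}{\Gamma,x:c\vdash a:b}\\[1mm]
(\mathit{conv})\ \frac{\Gamma\vdash a:b\quad b\eqv c\quad\Gamma\vdash c}{\Gamma\vdash a:c}\qquad
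(\mathit{appl})\ \frac{\Gamma\vdash a:[x:c]d\quad\Gamma\vdash b:c}{\Gamma\vdash(a\,b):d[b/x]}\\[1mm]
(\mathit{abs})\ \frac{\Gamma,x:a\vdash b:c}{\Gamma\vdash[x:a]b:[x:a]c\qquad\Gamma\vdash[x!a]b:[x:a]c}\qquad
(\mathit{neg})\ \frac{\Gamma\vdash a:b}{\Gamma\vdash\neg a:b}\\[1mm]
(\mathit{def})\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c:d[a/x]\quad\Gamma,x:b\vdash d}{\Gamma\vdash\prdef{x}{a}{c}{d}:[x!b]d}\qquad
(\mathit{ch})\ \frac{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.1:b\quad\Gamma\vdash a.2:c[a.1/x]}\\[1mm]
(\mathit{pair})\ \frac{\Gamma\vdash a:c\quad\Gamma\vdash b:d}{\Gamma\vdash[a,b]:[c,d]\qquad\Gamma\vdash[a+b]:[c,d]}\qquad
(\mathit{pr})\ \frac{\Gamma\vdash a:[b,c]}{\Gamma\vdash a.1:b\quad\Gamma\vdash a.2:c}\\[1mm]
(\mathit{inj})\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c}{\Gamma\vdash\injl{a}{c}:[b+c]\qquad\Gamma\vdash\injr{c}{a}:[c+b]}\\[1mm]
(\mathit{case})\ \frac{\Gamma\vdash a:[c_1\fun d]\quad\Gamma\vdash b:[c_2\fun d]\quad\Gamma\vdash d}{\Gamma\vdash\cas{a}{b}:[[c_1+c_2]\fun d]}
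\end{gather*}
\end{minipage}}
\medskip
\caption{Type rules (a rule with two conclusions stands for two rules)}\label{typ}
\end{table}

\subsection{Norms}

\begin{defi}[Norms]
\emph{Norms} $\bar a,\bar b,\dots$ are the expressions built from $\tau$ by products. Given norms for the free variables, the norm $\nrm a$ of an expression is partially defined as follows. Under a binder, $x$ receives the norm $\nrm a$.
\begin{itemize}
\item $\nrm\tau=\tau$ and $\nrm{\neg a}=\nrm a$.
\item Each of $[x:a]b$, $[x!a]b$, $[a,b]$, $[a+b]$, $\injl ab$, $\injr ab$ has norm $[\nrm a,\nrm b]$. So does $\prdef xabc$, provided that $\nrm c=\nrm b$.
\item If $\nrm a=[\bar b,\bar c]$, then $\nrm{a.1}=\bar b$, $\nrm{a.2}=\bar c$, and $\nrm{(a\,b)}=\bar c$ provided that $\nrm b=\bar b$.
\item If $\nrm a=[\bar a,\bar c]$ and $\nrm b=[\bar b,\bar c]$, then $\nrm{\cas ab}=[[\bar a,\bar b],\bar c]$.
\end{itemize}
An expression is \emph{normable} if its norm is defined. A context gives each variable the norm of its declared type. An \emph{occurrence} of $\bar a$ in $\bar b$ is an occurrence as a subexpression, possibly the whole of $\bar b$.
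\end{defi}

We use the following results of~\cite[Sections~4.1--4.3]{Web20}.

\begin{thm}[Known properties of \dcalc]\label{known}\leavevmode
\begin{enumerate}
\item If $a\eqv b$, then $a$ and $b$ have a common reduct.
\item Typing is preserved by weakening and by well-typed substitution. If $\Gamma\vdash a:b$, then $\Gamma\vdash b$, and each type declared in $\Gamma$ is valid under the preceding declarations.
\item Normability and norms are preserved by reduction, and by substituting for a variable an expression of the same norm.
\item If $\Gamma\vdash a:b$, then $a$, $b$ and the types declared in $\Gamma$ are normable, and $\nrm a=\nrm b$.
\end{enumerate}
\end{thm}

\subsection{First-order logic with strong negation}

Throughout, $\Sigma$ is a finite first-order signature with at least one constant, and $T$ is a finite set of sentences. Formulas are built from atoms and $\bot$ by $\wedge,\vee,\to,\forall,\exists$ and a primitive connective $\neg$. Equality is not a logical symbol, although $T$ may axiomatize a predicate as equality.

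\begin{defi}[Nelson's logic]\label{qn}
$\QN$ consists of the natural deduction rules of intuitionistic predicate logic for $\bot,\wedge,\vee,\to,\forall,\exists$, the axiom $\neg\bot$, and the universal closures of
\begin{align*}
\neg\neg\varphi&\leftrightarrow\varphi,&
\neg(\varphi\wedge\psi)&\leftrightarrow\neg\varphi\vee\neg\psi,&
\neg\forall x\,\varphi&\leftrightarrow\exists x\,\neg\varphi,\\
\neg(\varphi\to\psi)&\leftrightarrow\varphi\wedge\neg\psi,&
\neg(\varphi\vee\psi)&\leftrightarrow\neg\varphi\wedge\neg\psi,&
\neg\exists x\,\varphi&\leftrightarrow\forall x\,\neg\varphi.
\end{align*}
$\QNe$ has in addition the universal closures of all formulas $\varphi\vee\neg\varphi$.
\end{defi}

This is the paraconsistent form~\cite{AN84} of Nelson's logic~\cite{Nel49}, with falsum as in~\cite{Odi05}. We use the standard elimination of strong negation, see e.g.~\cite{Gur77}.

\begin{defi}[Positive and negative part]
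Let $\Sigma'$ be $\Sigma$ with a new predicate $P^-$ for each predicate $P$, of the same arity. The $\neg$-free $\Sigma'$-formulas $\varphi^+$ and $\varphi^-$ are defined as follows. The operation $(\cdot)^+$ fixes atoms and $\bot$ and commutes with $\wedge,\vee,\to,\forall,\exists$. Further, $(\neg\varphi)^+=\varphi^-$, $(\neg\varphi)^-=\varphi^+$, $\bot^-=(\bot\to\bot)$, and
\begin{align*}
P(\vec t\,)^-&=P^-(\vec t\,),&
(\varphi\wedge\psi)^-&=\varphi^-\vee\psi^-,&
(\forall x\,\varphi)^-&=\exists x\,\varphi^-,\\
(\varphi\to\psi)^-&=\varphi^+\wedge\psi^-,&
(\varphi\vee\psi)^-&=\varphi^-\wedge\psi^-,&
(\exists x\,\varphi)^-&=\forall x\,\varphi^-.
\end{align*}
We put $T^+=\{\psi^+\mid\psi\in T\}$ and $\mathit{Tot}=\{\forall\vec x\,(P(\vec x)\vee P^-(\vec x))\mid P\text{ a predicate of }\Sigma\}$.
\end{defi}

\begin{lem}[Elimination of strong negation]\label{elim}
For all sentences $\varphi$:
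\begin{enumerate}
\item If $T^+$ proves $\varphi^+$ intuitionistically, then $T\vdash_{\QN}\varphi$.
\item If $T^+\cup\mathit{Tot}$ proves $\varphi^+$ classically, then $T\vdash_{\QNe}\varphi$.
\end{enumerate}
\end{lem}
\begin{proof}
Replace each $P^-(\vec t\,)$ in the given derivation by $\neg P(\vec t\,)$. By induction on $\psi$, this turns $\psi^+$ and $\psi^-$ into formulas equivalent in $\QN$ to $\psi$ and $\neg\psi$. This gives (1). For (2), the members of $\mathit{Tot}$ become axioms of $\QNe$. Moreover, $\QNe$ proves $\psi\vee(\psi\to\bot)$ for all $\psi$, because it proves $(\psi\to\bot)\vee\neg(\psi\to\bot)$ and the second disjunct implies $\psi$.
\end{proof}

\section{Examples of axiomatizations}\label{examples}

This section presents the contexts to which the conservativity theorems apply.

\subsection{First-order theories}

The context $\Gamma_\Sigma$ declares $\iota:\tau$, each function symbol as $f:[\iota;\dots;\iota\fun\iota]$, and each predicate as $P:[\iota;\dots;\iota\fun\tau]$. Terms and atoms are translated into applications, and
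\begin{gather*}
\bot^\dagger=\ff,\qquad(\neg\varphi)^\dagger=\neg\varphi^\dagger,\qquad
(\forall x\,\varphi)^\dagger=[x:\iota]\varphi^\dagger,\qquad(\exists x\,\varphi)^\dagger=[x!\iota]\varphi^\dagger,\\
(\varphi\wedge\psi)^\dagger=[\varphi^\dagger,\psi^\dagger],\qquad
(\varphi\vee\psi)^\dagger=[\varphi^\dagger+\psi^\dagger],\qquad
(\varphi\to\psi)^\dagger=[\varphi^\dagger\fun\psi^\dagger].
\end{gather*}
If the free variables are declared with type $\iota$, then terms have type $\iota$, atoms have type $\tau$, and all formulas are valid. The context $\Gamma_T$ consists of $\Gamma_\Sigma$ and a declaration $h_\psi:\psi^\dagger$ for each $\psi\in T$.

\begin{lem}[Translation of deductions]\label{translate}
For all sentences $\varphi$: If $T\vdash_{\QN}\varphi$, then $\varphi^\dagger$ is inhabited under $\Gamma_T$.
\end{lem}
\begin{proof}
We use induction on derivations, declaring the free variables and open assumptions in the context. Superfluous free variables are replaced by a constant of $\Sigma$.

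The rules for $\to$ and $\forall$ translate to $(\mathit{abs})$ and $(\mathit{appl})$, those for $\wedge$ to $(\mathit{pair})$ and $(\mathit{pr})$, those for $\vee$ to $(\mathit{inj})$ and $(\mathit{case})$, and $\exists$-introduction to $(\mathit{def})$. For $\exists$-elimination, apply the given element of $[x:\iota][\psi^\dagger\fun\chi^\dagger]$ to the two projections of the given element of $[x!\iota]\psi^\dagger$.

The axiom $\neg\bot$ is proved by $\prdef{x}{\tau}{\tau}{\neg x}$, since $\neg\tau\eqv\tau$. The sides of the axiom for $\neg(\varphi\to\psi)$ become $[y!\varphi^\dagger]\neg\psi^\dagger$ and $[\varphi^\dagger,\neg\psi^\dagger]$, up to $\eqv$. These imply each other by projecting and pairing. The sides of each remaining axiom are related by $\eqv$.

Finally let $z:\ff$. We show by induction on the number of logical symbols in $\psi$ that both $\psi^\dagger$ and $\neg\psi^\dagger$ are inhabited. For an atom use $(z\,\psi^\dagger)$ and $(z\,\neg\psi^\dagger)$. For $\bot$ use $z$ and the proof of $\neg\bot$, and for a negation use $(\mathit{conv})$. In the other cases push the negation one step inwards and apply an introduction rule, with a constant as the witness of an existential quantifier.
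\end{proof}

\subsection{Casting and negation}

We allow the schemes of~\cite[Sections~3.1 and~3.4]{Web20} to be closed under an arbitrary list $\Delta=(y_1:b_1,\dots,y_k:b_k)$ of parameters. Weber's instances have $k=0$. A \emph{casting declaration} has one of the forms
\[
\kappa:[\Delta][a\fun\tau],\qquad
\kappa^+:[\Delta][x:a][x\fun(\kappa\,\vec y\,x)],\qquad
\kappa^-:[\Delta][x:a][(\kappa\,\vec y\,x)\fun x].
\]
In the last two forms, $\kappa$ must have been introduced by a declaration of the first form with the same $\Delta$ and $a$. An \emph{em-declaration} has the form
\[
e:[\Delta][[a\fun b]\fun[\neg a+b]].
\]
This is Weber's scheme $\neg^-$. The expressions in $\Delta$, $a$ and $b$ are arbitrary and may mention all earlier declarations.

Casting makes $\ff$ imply every type. For instance, with $\Delta$ empty and $z:\ff$ we have
\begin{equation}\label{explode}
[x:a](\kappa^-\,x\,(z\,(\kappa\,x)))\;:\;[x:a]x .
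\end{equation}
Weber's other scheme for negation is $\neg^+_{a,b}:[[a+b]\fun[\neg a\fun b]]$. We cannot admit it for all expressions, since $\neg\tau\eqv\tau$ gives $(\neg^+_{\tau,\ff}\,\injl{\tau}{\ff}\,\tau):\ff$. Its first-order instances can be made part of $T$; see Corollary~\ref{classical}.

\subsection{Equality, natural numbers and sets}

Table~\ref{lib} lists the contexts \emph{Equality}, \emph{Naturals} and \emph{Sets} of~\cite[Section~3]{Web20}, using infix notation. We have added $E_5$ and $E_6$, which make equations two-valued. We call these declarations the \emph{library}. Their names are reserved, and in particular do not belong to $\Sigma$.

\begin{table}[htb]
\fbox{\begin{minipage}{0.95\textwidth}\small
\begin{align*}
{=}&:[S:\tau][S;S\fun\tau]\qquad\qquad E_1:[S:\tau;x:S]\,x=_Sx\\
E_2&:[S:\tau;x,y:S][x=_Sy\fun y=_Sx]\\
E_3&:[S:\tau;x,y,z:S][x=_Sy;\,y=_Sz\fun x=_Sz]\\
E_4&:[S,S':\tau;x,y:S;f:[S\fun S']][x=_Sy\fun(f\,x)=_{S'}(f\,y)]\\
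E_5&:[S:\tau;x,y:S][(x=_Sy)+\neg(x=_Sy)]\\
E_6&:[S:\tau;x,y:S][x=_Sy;\,\neg(x=_Sy)\fun\ff]\\[2mm]
N&:\tau\qquad 0:N\qquad s:[N\fun N]\qquad{+},{*}:[N;N\fun N]\\
S_1&:[n:N]\neg((s\,n)=_N0)\qquad S_2:[n,m:N][(s\,n)=_N(s\,m)\fun n=_Nm]\\
A_1&:[n:N]\,0+n=_Nn\qquad A_2:[n,m:N]\,(s\,n)+m=_N(s\,(n+m))\\
M_1&:[n:N]\,0*n=_N0\qquad M_2:[n,m:N]\,(s\,n)*m=_Nm+(n*m)\\
\mathit{ind}&:[p:[N\fun\tau]][(p\,0);\,[n:N][(p\,n)\fun(p\,(s\,n))]\fun[n:N](p\,n)]\\[2mm]
\mathbb P&:[\tau\fun\tau]\qquad{\in}:[S:\tau][S;(\mathbb P\,S)\fun\tau]\qquad\{\cdot\}:[S:\tau][[S\fun\tau]\fun(\mathbb P\,S)]\\
I&:[S:\tau;x:S;p:[S\fun\tau]][(p\,x)\fun x\in_S\{[y:S](p\,y)\}_S]\\
O&:[S:\tau;x:S;p:[S\fun\tau]][x\in_S\{[y:S](p\,y)\}_S\fun(p\,x)]
\end{align*}
\end{minipage}}
\medskip
\caption{The library}\label{lib}
\end{table}

\begin{defi}[Extensions]
An \emph{extension} of $\Gamma_T$ is a valid context $\Gamma_T,\Theta$ in which $\Theta$ consists of library declarations and casting declarations. In an \emph{em-extension}, $\Theta$ may also contain em-declarations.
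\end{defi}

\section{Properties}\label{properties}

We first interpret \dcalc\ over an arbitrary basis and determine which types have fixed members. The conservativity theorems and the theorem on $[x:a]x$ then follow from two choices of basis.

\begin{rem}[Conventions on group actions]
Groups are abelian, and $H,H'$ range over the set $\Sub$ of subgroups of $G$. An element of a $G$-set is \emph{$H$-fixed} if each $h\in H$ fixes it, and \emph{fixed} if it is $G$-fixed. The stabilizer of $m$ is $G_m$. The group acts on tuples componentwise, and on functions by $(gF)(m)=g(F(g^{-1}m))$. Thus an $H$-fixed function maps $H$-fixed arguments to $H$-fixed values.
\end{rem}

\subsection{Interpretation in sets with a group action}

\begin{defi}[Basis]
A \emph{basis} consists of
\begin{itemize}
\item a group $G$ and a $G$-set $\mathcal B$ with a fixed element $\tau$;
\item an equivariant involution $\neg$ of $\mathcal B$ with $\neg\tau=\tau$;
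\item a $G$-invariant relation $\prec$ on $\mathcal B$ such that $\tau\prec\tau$, and $u\prec v$ implies $\neg u\prec v$;
\item for each norm $\bar a$, a $G$-set $K_{\bar a}$ of \emph{marks} with a fixed element $*$.
\end{itemize}
\end{defi}

Marks other than $*$ are used only in Section~\ref{consistency}.

\begin{defi}[Entities]
The $G$-set of \emph{entities} of norm $\bar a$ is $\mathcal M_{\bar a}=K_{\bar a}\times\mathcal S_{\bar a}$, where the $G$-set $\mathcal S_{\bar a}$ of \emph{shapes} is defined by recursion on the norm. We put $\mathcal S_\tau=\mathcal B$. The set $\mathcal S_{[\bar a,\bar b]}$ consists of the tagged tuples
\[
\forall(A,F),\quad\exists(A,F),\quad\sh{fun}(F),\quad{\wedge}(A,B),\quad{\vee}(A,B),\quad\sh{def}(A,B),\quad\sh{inl}(A),\quad\sh{inr}(B),
\]
where $A\in\mathcal M_{\bar a}$, $B\in\mathcal M_{\bar b}$, and $F$ is any function from $\mathcal M_{\bar a}$ to $\mathcal M_{\bar b}$. The sets $\mathcal M_{\bar a}$ are regarded as disjoint. A shape $u$ is identified with the \emph{unmarked} entity $(*,u)$. The \emph{default entities} are $o_\tau=\tau$ and $o_{[\bar a,\bar b]}=\sh{def}(o_{\bar a},o_{\bar b})$. They are fixed.
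\end{defi}

\begin{defi}[Operations on entities]
Negation preserves marks. On shapes it is given by the basis at norm $\tau$, and at other norms by
\begin{align*}
\neg\forall(A,F)&=\exists(A,\neg\circ F),&\neg{\wedge}(A,B)&={\vee}(\neg A,\neg B),\\
\neg\exists(A,F)&=\forall(A,\neg\circ F),&\neg{\vee}(A,B)&={\wedge}(\neg A,\neg B).
\end{align*}
It leaves the other four kinds of shape unchanged. The following operations ignore marks, and return the default entity of the appropriate norm in all cases not listed. Let $m\in\mathcal M_{[\bar a,\bar b]}$ and $n\in\mathcal M_{\bar a}$.
\begin{itemize}
\item $m\cdot n=F(n)$ if $m$ has shape $\forall(A,F)$, $\exists(A,F)$ or $\sh{fun}(F)$.
\item $m.1=A$ and $m.2=B$ if $m$ has shape ${\wedge}(A,B)$, ${\vee}(A,B)$ or $\sh{def}(A,B)$.
\item For $f\in\mathcal M_{[\bar a,\bar c]}$ and $f'\in\mathcal M_{[\bar b,\bar c]}$ let $\mathrm{case}(f,f')=\sh{fun}(F)$, where $F(m)=f\cdot A$ if $m$ has shape $\sh{inl}(A)$, and $F(m)=f'\cdot B$ if $m$ has shape $\sh{inr}(B)$.
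\end{itemize}
\end{defi}

All these operations are equivariant. By induction on norms, negation is an involution.

\begin{defi}[Membership]
For entities of the same norm we define $m\mem A$, read ``$m$ is a member of $A$'', by recursion on the norm. If the mark of $A$ is not $*$, then $A$ has no members. Otherwise $m\mem A$ holds under the following condition.
\begin{itemize}
\item $A\in\mathcal B$: the shape $u$ of $m$ satisfies $u\prec A$.
\item $A=\forall(A',F)$: $m$ has tag $\forall$, $\exists$ or $\sh{fun}$, and $m\cdot n\mem F(n)$ for all $n\mem A'$.
\item $A=\exists(A',F)$: $m$ has shape $\sh{def}(n,n')$ with $n\mem A'$ and $n'\mem F(n)$.
\item $A={\wedge}(A_1,A_2)$: $m$ has shape ${\wedge}(n_1,n_2)$ or ${\vee}(n_1,n_2)$ with $n_1\mem A_1$ and $n_2\mem A_2$.
\item $A={\vee}(A_1,A_2)$: $m$ has shape $\sh{inl}(n)$ with $n\mem A_1$, or $\sh{inr}(n)$ with $n\mem A_2$.
\item $A$ has tag $\sh{fun}$, $\sh{def}$, $\sh{inl}$ or $\sh{inr}$: always.
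\end{itemize}
\end{defi}

\begin{lem}[Basic properties of membership]\label{member}
For all $m\mem A$ and $g\in G$: We have $gm\mem gA$ and $\neg m\mem A$. Every entity with the same shape as $m$ is a member of $A$.
\end{lem}
\begin{proof}
The definition never inspects the mark of $m$. The other two claims are proved by induction on the norm, and hold at $\tau$ by the conditions on a basis. Invariance follows because each clause uses only equivariant operations and membership at smaller norms. For negation we may assume $\neg m\ne m$ and that the last clause does not apply. Two cases remain. If $A$ has tag $\forall$, then $m$ has tag $\forall$ or $\exists$, and $(\neg m)\cdot n=\neg(m\cdot n)$. If $A$ has tag $\wedge$, then $\neg m$ has tag $\wedge$ or $\vee$, and its components are the negations of those of $m$. In both cases the inductive hypothesis applies.
\end{proof}

\begin{defi}[Interpretation]
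A \emph{valuation} $\eta$ maps finitely many variables to entities, and thereby gives them norms. For $a$ normable under $\eta$ we define $\sem a\eta\in\mathcal M_{\nrm a}$ by $\sem\tau\eta=\tau$, $\sem x\eta=\eta(x)$,
\[
\sem{[x:a]b}\eta=\forall(\sem a\eta,F),\qquad\sem{[x!a]b}\eta=\exists(\sem a\eta,F),
\]
where $F(m)=\sem b\eta[x:=m]$ for all $m\in\mathcal M_{\nrm a}$, and, omitting $\eta$,
\begin{align*}
\sem{[a,b]}&={\wedge}(\sem a,\sem b),&\sem{[a+b]}&={\vee}(\sem a,\sem b),\\
\sem{\injl ab}&=\sh{inl}(\sem a),&\sem{\injr ab}&=\sh{inr}(\sem b),\\
\sem{\prdef xabc}&=\sh{def}(\sem a,\sem b),&\sem{\cas ab}&=\mathrm{case}(\sem a,\sem b),\\
\sem{(a\,b)}&=\sem a\cdot\sem b,&\sem{a.i}&=\sem a.i,\qquad\sem{\neg a}=\neg\sem a.
\end{align*}
The valuation \emph{satisfies} $\Gamma$ if $\eta(x)\mem\sem a\eta$ for each declaration $x:a$ of $\Gamma$.
\end{defi}

The function $F$ is defined on all entities of the right norm, whether or not they are members of $\sem a\eta$. The next lemma therefore needs no assumption about typing.

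\begin{lem}[Basic properties of the interpretation]\label{interp}
For all $a$ normable under $\eta$:
\begin{enumerate}
\item $\sem a\eta$ depends only on the values of the free variables, and $\sem a(g\eta)=g(\sem a\eta)$ for all $g\in G$. In particular it is $H$-fixed if all values of $\eta$ are.
\item $\sem{b[a/x]}\eta=\sem b\eta[x:=\sem a\eta]$ whenever the right side is defined.
\item If $a\to a'$, then $\sem a\eta=\sem{a'}\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (1) and (2) are structural inductions, with bound variables chosen fresh. For equivariance under a binder, note that
\[
(gF)(m)=g\bigl(\sem b\eta[x:=g^{-1}m]\bigr)=\sem b(g\eta)[x:=m].
\]
Part (3) is proved for all $\eta$ by induction on the reduction step. Both sides are defined and have the same norm by Theorem~\ref{known}(3). The first line of Table~\ref{red} follows from (2). The second and third lines hold by the definitions of $\mathrm{case}$ and of the projections. The fourth and fifth lines hold by the definition of negation and because it is an involution. In the last line, $\sem e\eta$ is $\tau$ or has tag $\sh{def}$, $\sh{inl}$, $\sh{inr}$ or $\sh{fun}$, so negation leaves it unchanged. A step inside a subexpression is covered by the inductive hypothesis.
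\end{proof}

\begin{thm}[Soundness]\label{sound}
For all $\Gamma,a,b$: If $\Gamma\vdash a:b$ and $\eta$ satisfies $\Gamma$, then $\sem a\eta\mem\sem b\eta$.
\end{thm}
\begin{proof}
Both values are defined by Theorem~\ref{known}(4). We use induction on the derivation, with the letters of Table~\ref{typ}, and omit $\eta$ where possible.
\begin{itemize}
\item $(\mathit{ax})$ holds since $\tau\prec\tau$. The rules $(\mathit{start})$ and $(\mathit{weak})$ are immediate, and $(\mathit{neg})$ follows from Lemma~\ref{member}.
\item $(\mathit{conv})$: The expressions $b$ and $c$ are normable and have a common reduct by Theorem~\ref{known}. Hence $\sem b=\sem c$ by Lemma~\ref{interp}(3).
\item $(\mathit{abs})$: If $n\mem\sem a$, then $\eta[x:=n]$ satisfies $\Gamma,x:a$, so $\sem b\eta[x:=n]\mem\sem c\eta[x:=n]$. This is the required condition for both abstractions.
\item $(\mathit{appl})$: Let $\sem{[x:c]d}=\forall(\sem c,F)$. From $\sem b\mem\sem c$ we get $\sem a\cdot\sem b\mem F(\sem b)$, and $F(\sem b)=\sem{d[b/x]}$ by Lemma~\ref{interp}(2).
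\item $(\mathit{def})$: Let $\sem{[x!b]d}=\exists(\sem b,F)$. The premises give $\sem a\mem\sem b$ and $\sem c\mem\sem{d[a/x]}=F(\sem a)$.
\item $(\mathit{ch})$: Let $\sem{[x!b]c}=\exists(\sem b,F)$. Then $\sem a$ has shape $\sh{def}(n,n')$, where $n=\sem{a.1}\mem\sem b$ and $n'=\sem{a.2}\mem F(n)=\sem{c[a.1/x]}$.
\item $(\mathit{pair})$, $(\mathit{pr})$ and $(\mathit{inj})$ restate the clauses for $\wedge$ and $\vee$.
\item $(\mathit{case})$: Let $m\mem{\vee}(\sem{c_1},\sem{c_2})$. If $m$ has shape $\sh{inl}(n)$, then $n\mem\sem{c_1}$, and so $\sem{\cas ab}\cdot m=\sem a\cdot n\mem\sem d$. The other injection is symmetric.\qedhere
\end{itemize}
\end{proof}

\subsection{Fixed members}

\begin{defi}[Forcing]
For an $H$-fixed entity $A$ we write $H\Vdash A$ if $A$ has an $H$-fixed member.
\end{defi}

Clearly $H\Vdash A$ implies $H'\Vdash A$ for $H'\le H$. By Theorem~\ref{sound} and Lemma~\ref{interp}(1),
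\begin{equation}\label{fixed}
\text{if a fixed valuation $\eta$ satisfies $\Gamma$ and $b$ is inhabited under $\Gamma$, then }G\Vdash\sem b\eta.
\end{equation}
The next lemma shows that $\Vdash$ obeys Kripke's clauses. Its proof is the choice of orbit representatives familiar from~\cite{Lau70,HM92}.

\begin{lem}[Forcing decomposition]\label{force}
For all unmarked $H$-fixed entities of the following forms:
\begin{enumerate}
\item $H\Vdash\forall(A,F)$ iff $H'\Vdash F(n)$ for all $H'\le H$ and all $H'$-fixed $n\mem A$.
\item $H\Vdash\exists(A,F)$ iff $H\Vdash F(n)$ for some $H$-fixed $n\mem A$.
\item $H\Vdash{\wedge}(A,B)$ iff $H\Vdash A$ and $H\Vdash B$.
\item $H\Vdash{\vee}(A,B)$ iff $H\Vdash A$ or $H\Vdash B$.
\end{enumerate}
Every unmarked entity with tag $\sh{fun}$, $\sh{def}$, $\sh{inl}$ or $\sh{inr}$ has a fixed member.
\end{lem}
\begin{proof}
A tagged tuple is $H$-fixed iff its components are, which gives (2)--(4). For the last claim take the default entity. In (1), if $m$ is an $H$-fixed member of $\forall(A,F)$, then $m\cdot n$ is an $H'$-fixed member of $F(n)$.

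For the converse, note that $H$ permutes the members of $A$. Choose a representative $n$ of each orbit, and an $(H\cap G_n)$-fixed member $k_n$ of $F(n)$. Put $F'(hn)=hk_n$ for $h\in H$. This is well defined, since $hn=h'n$ implies $h^{-1}h'\in H\cap G_n$. Let $F'$ take the default value on non-members of $A$. Then $F'$ is $H$-fixed, and $F'(hn)=hk_n\mem h(F(n))=F(hn)$. Hence $\sh{fun}(F')$ is an $H$-fixed member of $\forall(A,F)$.
\end{proof}

To interpret declarations we need this for several variables. Let $\eta$ be fixed, and let $[\Delta]b$ be normable under $\eta$, where $\Delta=(y_1:b_1,\dots,y_k:b_k)$. Call a tuple $\vec n$ \emph{admissible} if $\eta[\vec y:=\vec n]$ satisfies $\Delta$. The admissible tuples form a $G$-set.

\begin{lem}[Iterated abstractions]\label{tele}
In this situation:
\begin{enumerate}
\item Let $\phi$ be an equivariant map on the admissible tuples with $\phi(\vec n)\mem\sem b\eta[\vec y:=\vec n]$. Then $\sem{[\Delta]b}\eta$ has a fixed member $\hat\phi$ with $\hat\phi\cdot n_1\cdots n_k=\phi(\vec n)$ for all admissible $\vec n$.
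\item If $H\Vdash\sem b\eta[\vec y:=\vec n]$ for all $H$ and all $H$-fixed admissible $\vec n$, then $G\Vdash\sem{[\Delta]b}\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), extend $\phi$ by the default value and put $\hat\phi=\sh{fun}(n_1\mapsto\cdots\sh{fun}(n_k\mapsto\phi(\vec n))\cdots)$. For (2), apply Lemma~\ref{force}(1) $k$ times. This reduces the claim to $H_k\Vdash\sem b\eta[\vec y:=\vec n]$, where $H_1\ge\dots\ge H_k$ and $\vec n$ is admissible with $n_i$ fixed by $H_i$. Such a tuple is $H_k$-fixed.
\end{proof}

\subsection{Conservativity}

We present a first-order countermodel as a Kripke model whose nodes are subgroups, and build a basis from it. A set of subgroups is \emph{persistent} if it contains all subgroups of its elements.

\begin{defi}[$G$-structure]
A \emph{$G$-structure} consists of
\begin{itemize}
\item an algebra $D$ for the function symbols of $\Sigma$, with subalgebras $D_H$ for $H\in\Sub$ such that $H'\le H$ implies $D_H\subseteq D_{H'}$;
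\item a persistent set $Z$;
\item for each predicate $Q$ of $\Sigma'$ and each tuple $\vec d$ in $D$ of its arity, a persistent set $U(Q,\vec d)\supseteq Z$, such that $U(P,\vec d)\cup U(P^-,\vec d)\ne\emptyset$ for all predicates $P$ of $\Sigma$.
\end{itemize}
For $\neg$-free $\Sigma'$-sentences with parameters in $D_H$ we define $H\models\psi$ as follows. We have $H\models Q(\vec d)$ iff $H\in U(Q,\vec d)$, and $H\models\bot$ iff $H\in Z$. The connectives $\wedge$, $\vee$, $\exists$ are evaluated at $H$, with witnesses from $D_H$. Further, $H\models\psi\to\chi$ iff $H'\models\psi$ implies $H'\models\chi$ for all $H'\le H$, and $H\models\forall x\,\psi(x)$ iff $H'\models\psi(d)$ for all $H'\le H$ and $d\in D_{H'}$.
\end{defi}

Each $D_H$ is nonempty because $\Sigma$ has a constant. The following lemma is a version of L\"auchli's construction~\cite{Lau70}. We prove it in the form we need.

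\begin{lem}[Countermodels over the integers]\label{lauchli}
If $T^+$ does not prove $\varphi^+$ intuitionistically, then there is a $\mathbb Z$-structure with $\mathbb Z\models T^+$ and $\mathbb Z\not\models\varphi^+$.
\end{lem}
\begin{proof}
By Kripke's completeness theorem (see~\cite[Chapter~2]{TvD88}) there is a Kripke model on a countable poset $W$ whose least node $w_0$ forces $T^+$ but not $\varphi^+$. We may assume that its domains $D_w$ are subalgebras of one algebra $D$. Indeed, replace the domain at $w$ by the closed terms over new constants $(u,d)$, where $u\le w$ and $d$ lies in the domain at $u$, and decide atoms by evaluating at $w$. Since equality is not a logical symbol, the same sentences are forced.

Add a greatest node $\infty$ with domain $D$, at which $\bot$ and all atoms hold. Every sentence is forced at $\infty$. By induction on formulas, forcing at the old nodes is therefore unchanged.

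Choose distinct primes $p_w$ for $w\in W$. For $n\ge1$ let $W_n=\{w_0\}\cup\{w\mid p_w\text{ divides }n\}$, a finite set. Define $\rho:\Sub\to W\cup\{\infty\}$ by $\rho(\{0\})=\infty$ and
\[
\rho(n\mathbb Z)=\begin{cases}\max W_n&\text{if $W_n$ is a chain,}\\\infty&\text{otherwise.}\end{cases}
\]
Then $\rho(\mathbb Z)=w_0$, and $\rho$ has two further properties.
\begin{itemize}
\item If $H'\le H$, then $\rho(H)\le\rho(H')$. This holds because $W_n\subseteq W_{n'}$ when $n$ divides $n'$.
\item If $\rho(H)\le v$, then $\rho(H')=v$ for some $H'\le H$. For $v=\infty$ take $H'=\{0\}$. Otherwise $H=n\mathbb Z$ with $n\ge1$, and $W_{np_v}=W_n\cup\{v\}$ is a chain with maximum $v$.
\end{itemize}
Put $D_H=D_{\rho(H)}$ and $Z=\rho^{-1}(\infty)$. Let $U(Q,\vec d)$ consist of the $H$ such that $\vec d$ lies in $D_H$ and $\rho(H)$ forces $Q(\vec d)$. This is a $\mathbb Z$-structure; the nonemptiness condition holds because $\{0\}\in Z$. By induction on $\psi$, we have $H\models\psi$ iff $\rho(H)$ forces $\psi$. The two properties of $\rho$ give the two directions for $\to$ and $\forall$, and the other cases are immediate.
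\end{proof}

\begin{defi}[Basis of a $G$-structure]\label{basis}
Given a $G$-structure, we define the following $G$-sets.
\begin{itemize}
\item The set $\Omega$ of \emph{truth values} consists of the pairs $(U,V)$ of persistent sets with $Z\subseteq U\cap V$ and $U\cup V\neq\emptyset$. It contains $\mathbf 1=(\Sub,Z)$ and $\mathbf 0=(Z,\Sub)$. The action is trivial.
\item The set $\mathcal C$ of \emph{codes} is freely generated from $\Omega$ and two symbols $\tau$, $\sh{nat}$ by a unary operator $\sh{pow}$. The action is trivial.
\item The set $\mathit{Ind}$ of \emph{individuals} consists of the pairs $(d,gH)$, where $gH$ is a coset of a subgroup $H$ and $d\in D_H$. We call $d$ the \emph{name} of the individual. The group acts on the coset.
\item For each code $t$ there is a $G$-set $X_t$. We put $X_\tau=\mathcal C$, $X_{\sh{nat}}=\mathbb N$ with trivial action, and $X_{(U,V)}=\{(d,gH)\in\mathit{Ind}\mid H\in U\}$. Finally, $X_{\sh{pow}(t)}$ is a copy of the $G$-set of all functions from $X_t$ to $\Omega$.
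\end{itemize}
Let $\mathcal B$ be the disjoint union of $\mathcal C$, $\mathbb N$, $\mathit{Ind}$ and all $X_{\sh{pow}(t)}$. Put $u\prec v$ iff either $v\notin\mathcal C$, or $v\in\mathcal C$ and $u\in X_v$. Let $\neg(U,V)=(V,U)$ on $\Omega$, and let $\neg$ be the identity elsewhere. The only mark is $*$.
\end{defi}

This is a basis. In particular each $X_t$ is closed under $\neg$, since it either contains $\Omega$ or is disjoint from it. We work over this basis until the end of the subsection.

The stabilizer of $(d,gH')$ is $H'$, so this individual is $H$-fixed iff $H\le H'$. We obtain three facts.
\begin{itemize}
\item[(F1)] The names of the $H$-fixed individuals are exactly the elements of $D_H$.
\item[(F2)] $H\Vdash(U,V)$ iff $H\in U$.
\item[(F3)] Every $A\in\mathcal B\setminus\Omega$ has a fixed member.
\end{itemize}
For (F3), take $0$ if $A=\sh{nat}$, a constant function if $A=\sh{pow}(t)$, and $\tau$ otherwise.

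\begin{lem}[Falsehood]\label{false}
For all $H$: If $H\in Z$, then $H\Vdash A$ for every $H$-fixed entity $A$. Moreover, $H\Vdash\sem\ff$ iff $H\in Z$.
\end{lem}
\begin{proof}
The first claim is proved for all $H\in Z$ by induction on the norm. At $\tau$ it follows from (F2) and (F3). At other norms it follows from Lemma~\ref{force}, since $Z$ is persistent. For the remaining implication, $\sem\ff=\forall(\tau,\mathrm{id})$, and $\mathbf 0$ is a fixed member of $\tau$. Hence $H\Vdash\sem\ff$ implies $H\Vdash\mathbf 0$, that is, $H\in Z$.
\end{proof}

We define a fixed valuation $\eta_0$ satisfying $\Gamma_\Sigma$. Let $\eta_0(\iota)=(\Sub,\Sub)$, whose members are all the individuals. The other symbols are interpreted through Lemma~\ref{tele}(1). A predicate $P$ sends a tuple of individuals with names $\vec d$ to the truth value $(U(P,\vec d),U(P^-,\vec d))$. For a function symbol $f$, choose a representative $\vec m$ of each orbit of tuples of individuals. If its names are $\vec d$ and its stabilizer is $H$, send $g\vec m$ to $(f(\vec d),gH)$. This map is well defined and equivariant, and its values are individuals by (F1).

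\begin{lem}[Truth of first-order formulas]\label{truth}
For all formulas $\varphi(\vec x)$, subgroups $H$, and $H$-fixed individuals $\vec m$ with names $\vec d$: If $A=\sem{\varphi^\dagger}\eta_0[\vec x:=\vec m]$, then
\[
H\Vdash A\ \text{ iff }\ H\models\varphi^+(\vec d),\qquad\qquad
H\Vdash\neg A\ \text{ iff }\ H\models\varphi^-(\vec d).
\]
\end{lem}
\begin{proof}
The entity $A$ is $H$-fixed by Lemma~\ref{interp}(1). We use induction on $\varphi$, for all $H$ and $\vec m$.
\begin{itemize}
\item Atoms: A term $t(\vec x)$ denotes an individual with name $t(\vec d)$. Both claims follow from (F2).
\item $\bot$: The first claim is Lemma~\ref{false}. Both sides of the second are always true, since $\sh{def}(\tau,\tau)$ is a fixed member of $\neg\sem\ff$.
\item $\neg\psi$: The two claims are exchanged, since negation is an involution.
\item $\wedge$ and $\vee$: Use the definition of negation and Lemma~\ref{force}(3,4).
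\item $\psi_1\to\psi_2$: Let $A_i$ be the value of $\psi_i^\dagger$. Then $A=\forall(A_1,F)$, where $F$ is constant with value $A_2$. By Lemma~\ref{force}(1), $H\Vdash A$ iff $H'\Vdash A_1$ implies $H'\Vdash A_2$ for all $H'\le H$. By Lemma~\ref{force}(2), $H\Vdash\neg A$ iff $H\Vdash A_1$ and $H\Vdash\neg A_2$. By the inductive hypothesis these are the clauses for $\psi_1^+\to\psi_2^+$ and $\psi_1^+\wedge\psi_2^-$.
\item $\forall y\,\psi$: Here $A=\forall(\eta_0(\iota),F)$ and $\neg A=\exists(\eta_0(\iota),\neg\circ F)$. By Lemma~\ref{force}(1), (F1) and the inductive hypothesis, $H\Vdash A$ iff $H'\models\psi^+(\vec d,d')$ for all $H'\le H$ and $d'\in D_{H'}$. Likewise, by Lemma~\ref{force}(2), $H\Vdash\neg A$ iff $H\models\psi^-(\vec d,d')$ for some $d'\in D_H$.
\item $\exists y\,\psi$: Exchange the two tags in the preceding case.\qedhere
\end{itemize}
\end{proof}

The next lemma is the reason why casting adds no first-order consequences.

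\begin{lem}[Casting of entities]\label{cast}
There is a map $\cast$ from the entities of all norms to $\Omega$ such that $\cast(gA)=\cast(A)$ for all $g\in G$, and such that $H\Vdash\cast(A)$ iff $H\Vdash A$ whenever $A$ is $H$-fixed.
\end{lem}
\begin{proof}
Put $|A|=\{H\mid H\cap G_A\Vdash A\}$ and $\cast(A)=(|A|,\Sub)$. The set $|A|$ is persistent. It contains $Z$ by Lemma~\ref{false}, because $H\in Z$ implies $H\cap G_A\in Z$. Hence $\cast(A)\in\Omega$. Since $G$ is abelian, $G_{gA}=G_A$, and $m\mapsto gm$ is a bijection from the members of $A$ to those of $gA$ which preserves stabilizers. Thus $|gA|=|A|$. If $A$ is $H$-fixed, then $H\cap G_A=H$, and the last claim follows from (F2).
\end{proof}

\begin{lem}[Excluded middle]\label{em}
If $G$ is trivial, then for every entity $A$ at least one of $A$ and $\neg A$ has a member.
\end{lem}
\begin{proof}
We use induction on the norm. At $\tau$ use (F2), (F3) and the condition $U\cup V\neq\emptyset$. If $\forall(A',F)$ has no member, then by Lemma~\ref{force}(1) there is $n\mem A'$ such that $F(n)$ has no member. Then $\neg F(n)$ has a member, and so does $\exists(A',\neg\circ F)$. If ${\wedge}(A_1,A_2)$ has no member, then some $A_i$ has none, so $\neg A_i$ and ${\vee}(\neg A_1,\neg A_2)$ have members. Entities with tag $\exists$ or $\vee$ are negations of those just treated. All other entities have members.
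\end{proof}

\begin{lem}[Models of extensions]\label{model}
Consider a $G$-structure with $G\models T^+$. Let $\Gamma$ be an extension of $\Gamma_T$, or let $G$ be trivial and $\Gamma$ an em-extension. For all sentences $\varphi$: If $\varphi^\dagger$ is inhabited under $\Gamma$, then $G\models\varphi^+$.
\end{lem}
\begin{proof}
By~\eqref{fixed} and Lemma~\ref{truth} it suffices to extend $\eta_0$ to a fixed valuation satisfying $\Gamma$. We go through the declarations in order. The operator symbols receive the values specified below, by Lemma~\ref{tele}(1). For each axiom we show that its type has a fixed member, and choose one. By Lemma~\ref{tele}(2) we may do this by taking a subgroup $H$ and $H$-fixed admissible values of the quantified variables, assuming that $H$ forces the premises, and showing that $H$ forces the conclusion. By Lemma~\ref{false} we may assume $H\notin Z$.
\begin{itemize}
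\item \emph{Axioms of $T$.} These have fixed members by Lemma~\ref{truth}.
\item \emph{Casting.} Interpret $\kappa$ by $(\vec n,A)\mapsto\cast(A)$. By Lemma~\ref{cast} this map is equivariant, and its values are members of $\tau$. The axioms $\kappa^+$ and $\kappa^-$ ask that $H\Vdash A$ iff $H\Vdash\cast(A)$ for $H$-fixed $A$, which is the same lemma.
\item \emph{Equality.} Interpret $=$ by the map sending $(t,m,n)$ to $\mathbf 1$ if $m=n$ and to $\mathbf 0$ otherwise. It is equivariant. Since $H\notin Z$, an equation is forced iff its sides are identical, and its negation is forced iff they are different. This verifies $E_1,\dots,E_6$.
\item \emph{Natural numbers.} Interpret $N$ by $\sh{nat}$, and $0,s,+,*$ by the usual operations on $\mathbb N$. The axioms $S_i$, $A_i$, $M_i$ follow from the previous item. For $\mathit{ind}$, let $p$ be $H$-fixed. Numbers are fixed, so the two premises and Lemma~\ref{force}(1) give $H\Vdash p\cdot k$ by induction on $k\in\mathbb N$. The conclusion follows by Lemma~\ref{force}(1).
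\item \emph{Sets.} Interpret $\mathbb P$ by $t\mapsto\sh{pow}(t)$, and $\in$ by $(t,m,\chi)\mapsto\chi(m)$. Interpret $\{\cdot\}$ by $(t,p)\mapsto\chi_p\in X_{\sh{pow}(t)}$, where $\chi_p(m)=\cast(p\cdot m)$. The first two maps are clearly equivariant. So is the third, because
\[
\chi_{gp}(m)=\cast\bigl(g(p\cdot g^{-1}m)\bigr)=\chi_p(g^{-1}m)=(g\chi_p)(m).
\]
The axioms $I$ and $O$ ask that $H\Vdash p\cdot m$ iff $H\Vdash\cast(p\cdot m)$ for $H$-fixed $p$ and $m$. This is Lemma~\ref{cast}.
\item \emph{Em-declarations.} Here $G$ is trivial. Let $A,B$ be the values of $a,b$, and suppose that the value of $[a\fun b]$ has a member. By Lemma~\ref{em}, either $\neg A$ has a member, or $A$ and therefore $B$ has one. Hence ${\vee}(\neg A,B)$ has a member.\qedhere
\end{itemize}
\end{proof}

\begin{thm}[Conservativity over Nelson's logic]\label{conserv}
For all finite $\Sigma$-theories $T$ and $\Sigma$-sentences $\varphi$, the following are equivalent.
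\begin{enumerate}
\item $T^+$ proves $\varphi^+$ in intuitionistic logic.
\item $T\vdash_{\QN}\varphi$.
\item $\varphi^\dagger$ is inhabited under $\Gamma_T$.
\item $\varphi^\dagger$ is inhabited under some extension of $\Gamma_T$.
\end{enumerate}
If $\neg$ does not occur in $T$ and $\varphi$, they hold iff $T$ proves $\varphi$ in intuitionistic logic.
\end{thm}
\begin{proof}
(1) implies (2) by Lemma~\ref{elim}, (2) implies (3) by Lemma~\ref{translate}, and (3) trivially implies (4). If (1) fails, Lemma~\ref{lauchli} gives a $\mathbb Z$-structure with $\mathbb Z\models T^+$ and $\mathbb Z\not\models\varphi^+$, so (4) fails by Lemma~\ref{model}. For the last claim, $\psi^+=\psi$ if $\psi$ is $\neg$-free.
\end{proof}

\begin{thm}[Conservativity with excluded middle]\label{conserv.em}
For all finite $\Sigma$-theories $T$ and $\Sigma$-sentences $\varphi$, the following are equivalent.
\begin{enumerate}
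\item $T^+\cup\mathit{Tot}$ proves $\varphi^+$ in classical logic.
\item $T\vdash_{\QNe}\varphi$.
\item $\varphi^\dagger$ is inhabited under $\Gamma_T$ followed by suitable em-declarations.
\item $\varphi^\dagger$ is inhabited under some em-extension of $\Gamma_T$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) implies (2) by Lemma~\ref{elim}. A derivation in $\QNe$ uses finitely many axioms $\forall\vec x\,(\psi\vee\neg\psi)$. For each, take the em-declaration $e$ with $\Delta=(\vec x:\iota)$ and $a=b=\neg\psi^\dagger$. Then
\[
[\vec x:\iota](e\;\vec x\;[y:\neg\psi^\dagger]y)\;:\;[\vec x:\iota][\psi^\dagger+\neg\psi^\dagger].
\]
So (2) implies (3) by Lemma~\ref{translate} and substitution. Trivially (3) implies (4). If (1) fails, there is a classical model of $T^+\cup\mathit{Tot}$ in which $\varphi^+$ is false. It is a $G$-structure for the trivial group, with $Z=\emptyset$. The nonemptiness condition on the sets $U$ is $\mathit{Tot}$. Hence (4) fails by Lemma~\ref{model}.
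\end{proof}

\begin{cor}[Classical logic]\label{classical}
Let $\mathit{Ex}$ consist of the sentences $\forall\vec x\,(P(\vec x)\wedge\neg P(\vec x)\to\bot)$ for the predicates $P$ of $\Sigma$. For all sentences $\varphi$: $\varphi^\dagger$ is inhabited under some em-extension of $\Gamma_{T\cup\mathit{Ex}}$ iff $T$ proves $\varphi$ in classical logic, with $\neg$ read as classical negation.
\end{cor}
\begin{proof}
The models of $\mathit{Ex}^+\cup\mathit{Tot}$ are those in which each $P^-$ is the complement of $P$. In such a model $\psi^+$ and $\psi^-$ are equivalent to the classical readings of $\psi$ and $\neg\psi$, by induction on $\psi$. Now apply Theorem~\ref{conserv.em}.
\end{proof}

In particular, the universal closure of each first-order instance of $\neg^+$ is inhabited under some em-extension of $\Gamma_{T\cup\mathit{Ex}}$. Conversely, $\mathit{Ex}$ follows from the instances with $a$ atomic and $b=\ff$.

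\subsection{Consistency}\label{consistency}

Taking $\varphi=\bot$ in the two conservativity theorems gives the first extension of Weber's theorem.

\begin{thm}[Consistency under axioms]\label{cons}
For all finite $\Sigma$-theories $T$: $\ff$ is empty under every extension of $\Gamma_T$ iff $T\nvdash_{\QN}\bot$. It is empty under every em-extension of $\Gamma_T$ iff $T\nvdash_{\QNe}\bot$.
\end{thm}

Both conditions hold for $T=\emptyset$, since $\mathit{Tot}$ has a classical model.

We turn to arbitrary contexts and the types $[x:a]x$. Given a norm $\bar a$, we use the basis with $G=\mathbb Z/2$ and $\mathcal B=\{\tau\}$. Its marks are $K_{\bar a}=\{*,0,1\}$, where the generator of $G$ exchanges $0$ and $1$, and $K_{\bar b}=\{*\}$ for $\bar b\ne\bar a$. Over this basis every fixed entity is unmarked.

\begin{lem}[Fixed members at norms with one occurrence]\label{once}
For all norms $\bar b$: If $\bar a$ occurs at most once in $\bar b$, then every fixed $A\in\mathcal M_{\bar b}$ has a fixed member.
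\end{lem}
\begin{proof}
If $\bar a$ does not occur in a norm $\bar c$, then $G$ acts trivially on $\mathcal M_{\bar c}$, by induction on $\bar c$. We prove the claim by induction on $\bar b$. The only fixed entity of norm $\tau$ is $\tau$, and $\tau\mem\tau$.

Let $\bar b=[\bar b_1,\bar b_2]$. The inductive hypothesis applies to both $\bar b_i$, and $\bar a$ is absent from at least one of them. Suppose that $A=\forall(A',F)$. Then every value $F(n)$ is fixed: either all of $\mathcal M_{\bar b_2}$ is fixed, or $n$ is fixed and so is $F$. Hence every $F(n)$ has a fixed member, and Lemma~\ref{force}(1) applies. Suppose that $A=\exists(A',F)$. Then $A'$ has a fixed member $n$, the fixed entity $F(n)$ has a fixed member, and Lemma~\ref{force}(2) applies. The other tags are covered by the inductive hypothesis and the rest of Lemma~\ref{force}.
\end{proof}

\begin{thm}[Emptiness of generalized falsehood]\label{empty}
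For all $\Gamma$ and $a$ with $\Gamma\vdash a$:
\begin{enumerate}
\item If $\nrm a$ occurs at most once in the norm of each type declared in $\Gamma$, then $[x:a]x$ is empty under $\Gamma$.
\item If $\nrm a$ occurs at least twice in a norm $\bar b$, then there is $b$ with $\Gamma\vdash b$ and $\nrm b=\bar b$ such that $[x:a]x$ is inhabited under $\Gamma,y:b$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\bar a=\nrm a$. For (1) we use the basis above, and construct a fixed valuation $\eta$ satisfying $\Gamma$, one declaration at a time. If the earlier variables have fixed values, then the value of the next declared type is fixed by Lemma~\ref{interp}(1), and it has a fixed member by Lemma~\ref{once}.

The entity $\sem a\eta$ is fixed and has norm $\bar a$, so it too has a member by Lemma~\ref{once}. Change the mark of this member to $0$ and call the result $n$. Then $n\mem\sem a\eta$ by Lemma~\ref{member}, and $n$ has no members. If $\Gamma\vdash c:[x:a]x$, Theorem~\ref{sound} would give $\sem c\eta\cdot n\mem n$, which is impossible.

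For (2), two occurrences of the same norm cannot be nested. We can therefore write
\[
\bar b=C_0\langle\,[C_1\langle\bar a\rangle,C_2\langle\bar a\rangle]\,\rangle,
\]
where each $C_i\langle\cdot\rangle$ is a norm with one hole. Let $\pi_i$ be the sequence of projections leading to the hole of $C_i$, so that $C_i\langle e\rangle.\pi_i\eqv e$. By $(\mathit{ax})$ and $(\mathit{pair})$, every norm has itself as a type. Hence $e:e'$ implies $C_i\langle e\rangle:C_i\langle e'\rangle$. By $(\mathit{pr})$, $e:C_i\langle e'\rangle$ implies $e.\pi_i:e'$. It follows that
\[
b:=C_0\langle\,[z:C_1\langle a\rangle]\,C_2\langle z.\pi_1\rangle\,\rangle
\]
is valid under $\Gamma$, and its norm is $\bar b$. Under $\Gamma,y:b,x:a$ the expression $(y.\pi_0\;\,C_1\langle x\rangle).\pi_2$ has type $C_1\langle x\rangle.\pi_1\eqv x$. The claim follows by $(\mathit{conv})$ and $(\mathit{abs})$.
\end{proof}

\begin{cor}[Empty types under all contexts]\label{all}\leavevmode
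\begin{enumerate}
\item For all $a$ with $\vdash a$, there is no $c$ with $\vdash c:[x:a]x$.
\item Under every valid context, some closed valid type is empty.
\item For every valid $\Gamma$ there is a closed valid $a$ for which casting is not definable: no expressions $k,k'$ satisfy $\Gamma\vdash k:[a\fun\tau]$ and $\Gamma\vdash k':[x:a][(k\,x)\fun x]$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (1) is Theorem~\ref{empty}(1) for the empty context. For the others, let $a$ be a norm which is longer than the norms of all types declared in $\Gamma,z:\ff$. Then $a$ is closed and valid, and $\nrm a=a$. By Theorem~\ref{empty}(1), $[x:a]x$ is empty under $\Gamma$ and under $\Gamma,z:\ff$. This gives (2), and (3) follows by~\eqref{explode} with $k,k'$ in place of $\kappa,\kappa^-$.
\end{proof}

\begin{rem}[Scope of the results]
The conservativity theorems concern sentences in which the library symbols do not occur. They do not identify an equality predicate of $T$ with the library equality $=_\iota$, and they do not say which statements about $N$ the library proves. Casting always means the three schemes of~\cite{Web20}; the further substitution axioms for casts discussed in~\cite{Web20b} are not covered. The restriction to finite $\Sigma$ and $T$ is harmless, since contexts and first-order derivations are finite.
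\end{rem}

\section{Comparison to other systems and possible extensions}\label{related}

The closest earlier results are the consistency theorem of~\cite{Web20} and its longer presentation in~\cite{Web20b}. That proof inspects closed normal forms. From Weber's metatheory we have used only Theorem~\ref{known}. Norms go back to the normalization proofs for Automath~\cite{Ned73}. Here they make the recursive definition of entities well founded in spite of $\tau:\tau$.

\subsection{Conservativity of type theories}

Tait~\cite{Tai03} proved that Curry--Howard type theory, with projections for existential types, is conservative over intuitionistic first-order logic. The $\neg$-free case of Theorem~\ref{conserv} is the corresponding statement for \dcalc. It also has to accommodate proofs used as types, the axiom $\tau:\tau$, and impredicative casting of arbitrary types. Otten and van den Berg~\cite{OvdB24} treat a type theory with impredicative universes. Using realizability, they show that it proves the same first-order arithmetical formulas as higher-order Heyting arithmetic, and they derive a de Jongh theorem. Their theory separates types from terms and has neither $\tau:\tau$ nor a primitive negation.

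\subsection{Group actions}

The completeness of intuitionistic predicate logic for invariant proofs in sets with a permutation is L\"auchli's theorem~\cite{Lau70}, and Harnik and Makkai~\cite{HM92} gave it a categorical form. Lemmas~\ref{force} and~\ref{lauchli} adapt that method. Nodes at which $\bot$ holds are also familiar from Veldman's semantics~\cite{Vel76}. Lemma~\ref{cast} rests on the observation that, up to equivariant maps in both directions, a $G$-set is determined by the subgroups which fix one of its points. Menni's generic proofs~\cite{Men03} express a smallness property of this kind for categories. What we add is the interpretation of the lambda-typed operators, its use for casting and the library, and the marks of Section~\ref{consistency}.

\subsection{Negation}

Weber introduces $\neg$ as a fragment of classical negation. Theorem~\ref{conserv} identifies this fragment on first-order formulas as Nelson's strong negation. Agudelo-Agudelo and Sicard-Ram\'irez~\cite{AS22} designed a predicative type theory with opposite types, and proved a propositions-as-types correspondence with a paraconsistent logic of constructible falsity. In their system negation acts on types, whereas in \dcalc\ it acts on all expressions. This is why the members of every entity must be closed under negation (Lemma~\ref{member}).

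\subsection{Higher-order formulas}

Theorem~\ref{sound} holds for all contexts, so it can be used to test further axiomatizations for consistency. The completeness argument, in contrast, is specific to first-order formulas, since the interpretation uses full function spaces. We leave open which higher-order logic is realized by \dcalc\ with casting.

\end{document}
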